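# On the finiteness of branch-and-bound with domination for mixed integer knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukasawa and Goycoolea showed that domination between pairs of integer variables makes LP-based branch-and-bound finite for the Mixed Integer Knapsack Problem, even when upper bounds are missing. We give a shorter, self-contained proof in the same setting: the instance is rational, has finite lower bounds and has been preprocessed, and branching takes place at extreme points. The proof rests on the fact that the knapsack constraint is tight at every branching point. A variable that grows without limit must therefore be balanced by one whose coefficient has the opposite sign, and for such a pair a domination tuple can be written down directly. The proof also shows that one tuple for each pair of unbounded integer variables with coefficients of opposite sign is enough.

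## 1 Introduction

Let $a,c,l\in\mathbb{Q}^n$, $b\in\mathbb{Q}$, $u\in(\mathbb{Q}\cup\{+\infty\})^n$ and $I\subseteq\{1,\dots,n\}$. The Mixed Integer Knapsack Problem (MIKP) asks for $\max\{cx : x\in K\}$, where

$$K=\{x\in\mathbb{R}^n : ax\le b,\ l\le x\le u,\ x_i\in\mathbb{Z}\ \ \forall i\in I\}.$$

When some upper bounds are infinite, branch-and-bound need not terminate on this problem. A standard parity example is

$$\max\{2x_1-2x_2 : 2x_1-2x_2\le 1,\ x\in\mathbb{Z}^2_+\}.$$

Always branching upwards produces the LP solutions $(\frac12,0),(1,\frac12),(\frac32,1),\dots$ Each has value $1$ while the optimum is $0$, so the LP bound never ends the search.

There are several ways to prevent this behavior. One can impose a priori bounds, such as those of Papadimitriou [8], but these are very large. Bromberger [1] instead transforms an unbounded mixed integer system into a bounded one. Fukasawa and Goycoolea [5], who need an MIKP solver in order to separate knapsack cuts exactly, rely on dominance, a technique studied earlier by Ibaraki [6] and by Fischetti and Toth [3]. Their solver tightens bounds by means of *domination tuples*, which describe improving exchanges between two integer variables. Their main theorem [5, Theorem 13] states that, on a preprocessed instance, these tightenings make the tree finite.

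In this paper we give a simpler proof of that theorem. We keep the outline of [5]: on an infinite path two lower bounds diverge, and a tuple for the two variables gives a contradiction. The difference lies in how the second variable is found. We read it off the equation $ax=b$, which also tells us that the two coefficients $a_i$ and $a_j$ have opposite signs. With this extra information, the vector $(|a_j|,|a_i|)$ supplies the tuple, and the theory of minimal tuples is no longer needed. Table 1 compares the two arguments.

| Step | Fukasawa and Goycoolea [5] | This paper |
|---|---|---|
| A second lower bound diverges | Wait until all other bounds are constant, then count extreme points (Proposition 11) | The terms of $ax=b$ must balance |
| The pair has a tuple | Minimal tuples, in a linearly independent and a dependent case (Propositions 7, 8) | One formula |
| The tuple has a positive entry | Orthant of the tuples, efficiencies and an unboundedness criterion (Propositions 4, 7, 12) | Evident from the formula, with a sign check for other tuples |

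Table 1: Ingredients of the two proofs

The two elementary facts we use are classical. The form of the extreme points of a knapsack relaxation goes back to Dantzig [2]. Exchanges between two variables that preserve the weight are a standard tool for unbounded knapsack problems (see Kellerer et al. [7]), and they also occur in Propositions 4 and 8 of [5]. Our numbering and comparisons refer to the 2007 manuscript of [5], which contains the only earlier proof we know. We have not been able to compare with the text of the journal version or of Fukasawa's thesis [4].

Section 2 describes the algorithm, Section 3 contains the proof, and Section 4 notes two consequences.

## 2 Describing the algorithm

### 2.1 Preprocessing

The preprocessing of [5, Section 3.2] discards infeasible and unbounded instances. It also fixes every variable with $a_ic_i\le 0$, and we treat these variables as constants. We use only the following properties of its output, and call any instance that has them *preprocessed*:

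- $K$ is non-empty and $cx$ is bounded above on $K$;
- the finite bounds of integer variables are integers;
- $a_ic_i>0$ for every $i$.

Multiplying the knapsack constraint by a positive integer changes neither the relaxations nor the tuples defined below, so we assume $a\in\mathbb{Z}^n$. The symbols $l,u$ always denote the bounds of the preprocessed instance. As usual, $\infty+r=\infty$ for real $r$.

### 2.2 Branch and bound

A node $B=(l',u')$ has the relaxation

$$LP(B)=\{x\in\mathbb{R}^n : ax\le b,\ l'\le x\le u'\}.$$

Unless $B$ is a leaf, the algorithm selects an extreme point $x'$ of $LP(B)$, the *branching point*, and an index $i\in I$ with $x'_i\notin\mathbb{Z}$. The two children inherit the bounds of $B$, together with $x_i\le\lfloor x'_i\rfloor$ and $x_i\ge\lceil x'_i\rceil$ respectively. The root starts from $(l,u)$. In [5] the branching point is optimal and the search is depth-first, but we will use neither fact.

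Before a node is solved, its bounds are tightened by the domination rules of Section 2.3. A node that receives a lower bound of $+\infty$ is pruned. We allow any further tightening, provided that finite bounds of integer variables remain integers, and that the lower bound of a continuous variable does not move while its upper bound is infinite. This covers the other tightenings used in [5], namely reduced-cost fixing and their Proposition 10, since both measure new lower bounds from the upper bound of the variable.

If $B$ branches on $x_i$, then its branching point satisfies

$$ax'=b,\qquad\text{and}\qquad x'_j\in\{l'_j,u'_j\}\quad\forall j\ne i. \tag{1}$$

Indeed, $n$ linearly independent constraints are tight at $x'$. The bounds of $x_i$ supply none of them, because $x'_i$ is fractional. Each of the other $n-1$ variables supplies at most one. Hence each supplies exactly one, and the knapsack constraint is tight as well.

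### 2.3 Domination

The definitions in this subsection are those of [5]. For $x,y\in K$, we say that $y$ *dominates* $x$ if $ay\le ax$ and either $cy>cx$, or $cy=cx$ and $y$ is lexicographically smaller than $x$.

Let $i,j\in I$ be distinct and let $k_i,k_j$ be non-zero integers. Then $(i,j,k_i,k_j)$ is a *domination tuple* for the pair $\{i,j\}$ if

$$a_ik_i+a_jk_j\ \ge\ 0\ \ge\ c_ik_i+c_jk_j, \tag{2}$$

where equality on the right is permitted only when $i<j$ and $k_i>0$. The *rule* of this tuple applies at a node all of whose solutions satisfy

$$l_i+k_i\le x_i\le u_i+k_i, \tag{3}$$

and there it imposes the bound

$$x_j\le l_j+k_j-1\ \text{ if } k_j>0,\qquad x_j\ge u_j+k_j+1\ \text{ if } k_j<0. \tag{4}$$

These rules never cut off a non-dominated optimal solution [5, Proposition 5 and Theorem 6]. The finiteness proof does not depend on this, but we recall the argument for completeness.

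**Proposition 1** *Let $(i,j,k_i,k_j)$ be a domination tuple of a preprocessed instance. If $x\in K$ satisfies (3) and violates (4), then $x$ is dominated.*

**Proof:** Obtain $y$ from $x$ by subtracting $k_i$ from $x_i$ and $k_j$ from $x_j$. By (3), $l_i\le y_i\le u_i$. Since $x_j$ is an integer violating (4), we have $x_j\ge l_j+k_j$ if $k_j>0$, and $x_j\le u_j+k_j$ if $k_j<0$. In both cases $l_j\le y_j\le u_j$. By (2), $ay\le ax$ and $cy\ge cx$, and in particular $y\in K$. If $cy=cx$, then $i<j$ and $y_i<x_i$, so $y$ is lexicographically smaller than $x$. ■

## 3 Proving that the tree is finite

Call $\{i,j\}\subseteq I$ an *opposite pair* if $a_ia_j<0$ and $u_i=u_j=+\infty$. We first identify the tuples of such a pair. Part (i) below is all that is needed when the rules of all tuples are imposed. Part (ii) lets us replace this tuple by any other, such as the minimal one stored by the solver of [5].

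**Proposition 2** *Let $\{i,j\}$, with $i<j$, be an opposite pair of a preprocessed instance. Then:*

*(i) $(i,j,|a_j|,|a_i|)$ is a domination tuple.*

*(ii) Every domination tuple for this pair has $k_i>0$ and $k_j>0$.*

**Proof:** If $p,q$ are positive integers with $a_ip+a_jq\le 0$, we can add $(p,q)$ to $(x_i,x_j)$ any number of times without leaving $K$. The instance is feasible and bounded, so $c_ip+c_jq\le 0$. Taking $(p,q)=(|a_j|,|a_i|)$, for which $a_ip+a_jq=0$, gives (i).

For (ii), if $k_ik_j<0$, then $a_ik_i$, $a_jk_j$, $c_ik_i$ and $c_jk_j$ are all positive or all negative, contrary to (2). If $k_i,k_j<0$, then the right inequality of (2) is strict, and $(p,q)=(-k_i,-k_j)$ contradicts the previous paragraph. ■

**Theorem 3** *Consider a preprocessed instance of MIKP, and fix one domination tuple for each opposite pair. If the algorithm of Section 2.2 imposes at least the rules of these tuples at every node, then its tree is finite. In particular, the tree is finite when the rules of all domination tuples are imposed.*

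**Proof:** Suppose that the tree is infinite. Moving repeatedly to a child with infinitely many descendants, we obtain an infinite path, along which some variable $x_i$ is branched on infinitely often. Let $B_t=(l^t,u^t)$, $t=1,2,\dots$, be the nodes of the path that branch on $x_i$, and let $x^t$ be their branching points. Each of these branchings removes an integer from the range of $x_i$, so this range never becomes finite. Thus the path always takes the up branch on $x_i$, and

$$u^t_i=+\infty\ \text{ for all } t,\qquad l^t_i\to+\infty. \tag{5}$$

We have $ax^t=b$ by (1), while $x^t\ge l$ and $x^t_i\to+\infty$. The term $a_ix^t_i$ must be balanced, so $x^t_j$ is unbounded above for some $j$ with $a_ia_j<0$. Upper bounds never increase along the path, so $u^t_j=+\infty$ for all $t$. Now (1) gives $x^t_j=l^t_j$. Since lower bounds never decrease, (5) holds for $j$ as well. This is impossible for a continuous variable, so $\{i,j\}$ is an opposite pair.

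As both indices satisfy (5), we may name them so that the fixed tuple of this pair is $(i,j,k_i,k_j)$. By Proposition 2, $k_j>0$. Take $t$ with $l^t_i\ge l_i+k_i$. Since $u_i=+\infty$, condition (3) holds at every node below $B_t$. The rule then gives $u^{t+1}_j\le l_j+k_j-1$, contradicting (5) for $j$. ■

The last sentence of Theorem 3 is Theorem 13 of [5]. The version of their algorithm that keeps only a minimal tuple for each pair is covered by the first part.

## 4 Final remarks

Theorem 3 shows which rules are responsible for termination. If a preprocessed instance has no opposite pair, then branch-and-bound at extreme points is finite without any domination rule. The example in Section 1 shows that a single opposite pair can make it infinite.

The implementation in [5] looks for minimal tuples by enumeration, and abandons a pair when this takes too long. The theorem need not apply to the resulting incomplete table. Storing the tuple of Proposition 2(i) for each abandoned opposite pair restores the guarantee, with no further search.

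Finally, both (1) and the balancing step rely on there being a single constraint. We make no claim about problems with several rows, and in particular none about the suggestion in [5] that the procedure of Fischetti and Toth [3] is also finite.
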